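# The number of bits needed to stabilize a linear system with a random gain matrix is uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the vector system $X_{n+1}=A_nX_n+W_n-BU_n$, where the gain matrices $A_n$ are i.i.d., the disturbance is Gaussian, and the controller receives a fixed number of bits per time-step from an encoder that sees the state. For a known constant gain, the rate needed for second-moment stability is given by the eigenvalues. We show that for random gains no computable characterization exists, even an approximate one. For every $R$ there is a dimension in which no algorithm can distinguish systems that need exactly one bit from systems that need finitely many, but more than $R$, bits. The gains are rational and are driven by independent fair coins.

For fully actuated systems ($B=I$) of unrestricted dimension, we show that the minimum rate cannot be computed to within any additive constant, and that no computable upper bound is within a factor $2-\delta$ of it. Our results do not cover scalar systems.

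## 1. Introduction

How many bits per time-step does a controller need in order to stabilize a linear system? When the gain is a known matrix, the data-rate theorems give the threshold $\sum\log_2|\lambda|$, summed over the unstable eigenvalues [3], [4], [5]. When the gain is random and communication is unlimited, second-moment stabilizability is decided by a linear matrix inequality [6], [7]. This paper concerns the two difficulties together:

$$X_{n+1}=A_nX_n+W_n-BU_n,\qquad X_0=0. \tag{1}$$

The gains $A_n$ are i.i.d. with a known law. The controller chooses $U_n$ from the $R$-bit messages it has received so far. Let $R^\star$ be the least $R$ for which some encoder and controller achieve

$$\limsup_{n\to\infty}\mathbb E|X_n|^2<\infty. \tag{2}$$

Kostina, Peres, Ranade and Sellke [1] proved that $R^\star<\infty$ for scalar systems with $\operatorname{Var}A_n<1$ and finite $(4+\epsilon)$-th moments. They named two tasks for future work: closing the gap to the converse of [2], and treating vector systems. We show that these tasks cannot both be completed. For vector systems, no computable achievability bound and no computable converse bound comes close to $R^\star$ in general.

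Throughout, $A_n$ takes finitely many rational values with rational probabilities, $B$ is rational, and $W_n$ is standard Gaussian. A system is therefore a finite object that can be given to an algorithm.

**Theorem 1.1.** *For every integer $R\ge1$ there is a dimension $d=O((R\log 2R)^3)$ with the following property. No algorithm, given a $d$-dimensional system that satisfies one of*

$$R^\star=1\qquad\text{or}\qquad R<R^\star<\infty,$$

*can decide which one holds. This remains true when the gain is restricted to the form*

$$A_n=A^{(0)}+\sum_i\varepsilon_{n,i}A^{(i)} \tag{3}$$

*with independent fair signs $\varepsilon_{n,i}$, and every realization of $A_n$ is triangular with diagonal $(4/3,0,\dots,0)$.*

Equation (3) is the usual model of multiplicative white noise. The eigenvalue formula gives $\log_2(4/3)<1$ for every realization of these gains.

**Corollary 1.2.** *Consider systems of all dimensions with $R^\star<\infty$.*

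1. *Every computable upper bound on $R^\star$ takes arbitrarily large values on systems with $R^\star=1$.*
2. *Suppose an algorithm lists valid lower bounds on $R^\star$, possibly infinitely many for each system. Then for every $R$ there is a system with $R^\star>R$ for which no listed bound exceeds $1$.*

The second statement covers computable multi-letter converses and hierarchies of convex relaxations. It also covers all bounds provable in any one sound, computably axiomatized theory.

In Theorem 1.1 the controller cannot act on every coordinate. The obstruction persists, with a smaller gap, for the literal vector version of the system in [1].

**Theorem 1.3.** *Fix $\delta>0$ and $C>0$, and consider systems of all dimensions with $B=I$ and $R^\star<\infty$. No algorithm always outputs a number $\hat R$ with $R^\star\le\hat R\le(2-\delta)R^\star$. No algorithm always outputs a number $\hat R$ with $|\hat R-R^\star|\le C$.*

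### A. Strategy overview

The system behind Theorem 1.1 has one unstable coordinate, which we call the *debt*. The controller can pay the debt down, but each payment releases a vector, called a *packet*, into the rest of the state. Coin flips send the packet to a random address. The controller must pick it up there, or else it feeds noise back into the debt. Following one packet costs one bit per time-step.

A packet must pass through $K$ stages before it can be discarded. If a given matrix $h$ lies in a fixed group $\mathcal G$, the controller can steer the packet through each stage in one piece, and one bit suffices. If $h\notin\mathcal G$, it must divide the packet at every stage. With positive probability the coins keep the pieces apart, and then at some moment $K+1$ pieces are in flight together. A low-rate channel cannot report all of their addresses. Membership in $\mathcal G$ is undecidable, which gives the theorem.

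The main work is to make the second half of this argument hold against all strategies, including those that make small errors deliberately.

### B. Related work

Rate-limited control with uncertain gains was studied by Martins, Dahleh and Elia [8], by Okano and Ishii [9], and in [1], [2]. Berger and Jungers [10] give finite-rate strategies for switched systems whose mode is hidden from the controller. These papers prove bounds on the rate and do not address its computability.

Boche, Böck and Deppe [11] show that certain stabilization problems over noisy channels are not semi-decidable. There the gain is known, and the difficulty comes from the zero-error capacity of a channel specified by computable real numbers. Our channel is noiseless and our data are rational.

Tsitsiklis and Blondel [12] proved that Lyapunov exponents are uncomputable. That result concerns almost-sure growth, whereas the second-moment growth rate of an i.i.d. product is an eigenvalue of $\mathbb E[A_n\otimes A_n]$ and is computable. Hardness is also known when the controller selects the matrix [13].

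The closest construction to ours is that of Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [14]. They prove that reachability is undecidable when the control is confined to a finite union of affine subspaces, using controls that move a vector from one block of the state to another. In our problem the control is an unconstrained vector. The rate limit and the random gain together force it to be approximately sparse.

We borrow several tools. The quantizer is of the zooming type introduced by Brockett and Liberzon [17] and used in [1], and we analyze it with a potential taken from Nair and Evans [4]. The count of simultaneous packets is Ershov's register-counting argument [18]. Inequality (13) below is a crude form of the control-energy bound in [19].

## 2. Setup

In (1), $X_n\in\mathbb R^d$, and the $W_n\sim\mathcal N(0,I_d)$ are i.i.d. and independent of the gains. In an *$R$-bit strategy*, the encoder sends $Y_n\in\{1,\dots,2^R\}$ as a function of $X_0,\dots,X_n$, and the controller chooses $U_n$ as a function of $Y_0,\dots,Y_n$. Both may use a common random seed that is independent of the gains and disturbances. The strategies we construct do not use the seed.

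We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest absolute entry of a vector, matrix or array. A sequence $(Z_n)$ has *bounded moments* if $\sup_n\mathbb E|Z_n|^p<\infty$ for every $p\ge1$.

We use two classical results.

**Theorem 2.1** (Mihailova [15]). *There is a finitely generated subgroup $\mathcal G\le \mathrm{SL}_4(\mathbb Z)$ such that no algorithm decides, given $h\in \mathrm{SL}_4(\mathbb Z)$, whether $h\in\mathcal G$.*

This is Mihailova's subgroup of a product of two free groups, embedded block-diagonally in $\mathrm{SL}_4(\mathbb Z)$.

**Theorem 2.2** (Blondel and Tsitsiklis [16]). *No algorithm decides, given two $48\times48$ integer matrices, whether the pair is mortal, that is, whether some finite product of them is zero.*

Fix generators $g_1,\dots,g_k$ of $\mathcal G$, closed under inversion. Let $\operatorname{len}(h)$ be the least number of generators whose product is $h$, with $\operatorname{len}(h)=\infty$ for $h\notin\mathcal G$.

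## 3. Description of the System and the Strategy

Fix $R\ge1$ and $h\in\mathrm{SL}_4(\mathbb Z)$. Let $P$ be the least positive integer with $2^P\ge2RP+3$, and put

$$K=RP,\qquad Q=P+1,\qquad\lambda=4/3.$$

### A. Controls and packets

Let $V=\mathbb R\times\mathbb R^{4\times4}$, and define

$$e=(1,I),\qquad b=(1,h),\qquad M_i(t,g)=(t,g_ig).$$

Choose an integer $\Gamma\ge1$ with $\|M_i^{\pm1}v\|\le\Gamma\|v\|$ for all $i$ and $v$. Note that $\|b\|=\|h\|\ge1$.

A *cell* is a pair $c=(j,\ell)$ consisting of a *stage* $j\in\{1,\dots,K+1\}$ and an *address* $\ell\in\{\pm1\}^P$. A control vector $u$ has the following coordinates:

- a scalar $s=s(u)$, the *payment*;
- for each cell $c$ of stage at most $K$, vectors $y_{c,1},\dots,y_{c,k}\in V$ and scalars $\alpha_c,\beta_c$;
- for each cell $c$ of stage $K+1$, a vector $y_c\in V$.

The control *picks up* from cell $c$ the vector

$$(Ju)(c)=\begin{cases}\sum_i y_{c,i}+\alpha_ce+\beta_cb&\text{if $c$ has stage at most $K$,}\\ y_c&\text{if $c$ has stage $K+1$.}\end{cases} \tag{4}$$

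It also *releases* the packets in the table below, where $\rho$ is a large constant. The last three rows occur once for each cell $c$ of stage $j\le K$.

| Type | Number | Content | Stage |
|---|---|---|---|
| root | one | $\rho sb$ | $1$ |
| move | one for each $i\le k$ | $\rho M_iy_{c,i}$ | $j$ |
| exit | one | $\rho\alpha_cb$ | $j+1$ |
| split | two | $\rho\beta_cb$ each | $j+1$ |

Let $\mathcal A$ be the set of packet labels. Write $p_a(u)\in V$ for the content of packet $a$, and $\operatorname{st}(a)$ for its stage. Root, exit and split packets are called *entering* packets. Their contents are multiples of $b$.

Let $\Omega$ be the set of maps $\omega$ that assign an address to every label in $\mathcal A$. Delivering the packets according to $\omega$ produces the array

$$(S_\omega u)(j,\ell)=\sum_{a:\ \operatorname{st}(a)=j,\ \omega(a)=\ell}p_a(u).$$

### B. The system $\mathcal S_h$

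The state has three parts:

- registers $x^{a,q}(\ell)\in V$, for $a\in\mathcal A$, $0\le q\le P$ and $\ell\in\{\pm1\}^q$;
- a mismatch $r(c)\in V$ for each cell $c$;
- the scalar debt $z$.

Let the $\varepsilon_n^{a,q}$, and the coordinates of $\varepsilon^0_n$, be independent fair signs. Write $w$ for the appropriate coordinates of $W_n$, and $s_n=s(U_n)$. The dynamics are

$$
\begin{aligned}
x^{a,0}_{n+1}&=p_a(U_n)+w,\\
x^{a,q}_{n+1}(\ell,\sigma)&=\tfrac12\big(1+\sigma\varepsilon_n^{a,q}\big)\,x_n^{a,q-1}(\ell)+w\qquad(1\le q\le P,\ \sigma=\pm1),\\
r_{n+1}(j,\ell)&=\sum_{a:\ \operatorname{st}(a)=j}x_n^{a,P}(\ell)-(JU_n)(j,\ell)+w,\\
z_{n+1}&=\lambda z_n-s_n+H\langle\varepsilon_n^0,r_n\rangle+w .
\end{aligned}\tag{5}
$$

Thus each packet descends its own binary tree, one coin per time-step. Any difference between what is delivered and what is picked up is added to the debt with random signs.

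The system (5) has the form (1), (3). Its gain is triangular with diagonal $(\lambda,0,\dots,0)$. Its dimension $d$ does not depend on $h$, and $d=O(K4^P)=O((R\log2R)^3)$.

We choose the constants as follows:

$$\gamma=|\Omega|,\quad \eta=\frac1{16\|h\|^2},\quad\rho=\frac{(k+2)\Gamma\gamma}{\eta},\quad C_1=2+2|\mathcal A|^2(Q+1)^2d. \tag{6}$$

Finally, $H$ is the least positive integer with $H^2\ge9(2\gamma\eta^{-2}C_1+1)$. All entries of $\mathcal S_h$ are rational and computable from $R$ and $h$.

### C. The strategy

**A zooming quantizer.** Given $\theta\ge1$, let $N=\lceil12\theta^2\rceil$. The following rule, called the *$\theta$-quantizer*, encodes vectors $\xi_0,\xi_1,\ldots\in\mathbb R^{d'}$ using $N^{d'}+1$ symbols each. It maintains a scale $L_t$, starting from $L_0=1$.

- If $\|\xi_t\|\le L_t$, divide $[-L_t,L_t]^{d'}$ into $N^{d'}$ equal cubes and name one that contains $\xi_t$. Let $\hat\xi_t$ be its center, and set $L_{t+1}=\max(1,L_t/2)$.
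- Otherwise send the extra symbol, and set $\hat\xi_t=0$ and $L_{t+1}=6\theta^2L_t$.

**Jobs.** A *job* makes one payment and then disposes of the resulting packets. It consists of controls $u_0,\dots,u_{T_1}$, applied $Q$ time-steps apart. The only nonzero coordinate of $u_0$ is the payment $s$, and the later controls have zero payment.

Suppose $u_t$, with $t<T_1$, is applied at time $n$. At time $n+1+q$, for $1\le q\le P$, the encoder does the following for each nonzero packet $a$ of $u_t$. It finds the $\ell\in\{\pm1\}^q$ that maximizes $\|x^{a,q}_{n+1+q}(\ell)\|$ and sends the last sign of $\ell$. By time $n+Q$ these signs form an estimated address $\hat\omega(a)$. The controller then chooses $u_{t+1}$ so that

$$Ju_{t+1}=S_{\hat\omega}u_t. \tag{7}$$

We use two ways of doing so.

**Case 1: $h\in\mathcal G$.** Write $h^{-1}=g_{i_L}\cdots g_{i_1}$. There is a single packet, and it enters each stage as a multiple of $b$. The controller picks it up with the moves $i_1,\dots,i_L$ in turn, after which it is a multiple of $e$. It is then picked up with the coordinate $\alpha_c$, and so enters the next stage as a multiple of $b$. In stage $K+1$ it is picked up with $y_c$, which releases nothing. Here $T_1=K(L+1)+1$, and one bit per time-step suffices.

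**Case 2: any $h$.** The controller uses only the coordinates $\beta_c$ in stages $1,\dots,K$, and $y_c$ in stage $K+1$. All packets of $u_t$ are then multiples of $b$ in stage $t+1$, and at most $2^{P+1}$ of them are nonzero. Here $T_1=K+1$, and $2^{P+1}$ bits per time-step suffice.

In both cases $u_{T_1}$ releases nothing, and every $\|u_t\|$ is at most a constant times $|s|$.

**Cycles.** Since $\lambda^2<2$, we can choose $T_2>T_1Q$ with

$$\lceil12\lambda^{2T_2}\rceil+1\le2^{T_2-T_1Q}.$$

A job starts at each time $mT_2$, and $U_n=0$ at all times not used by a job. Put

$$\xi_m=z_{mT_2}-s_{mT_2}/\lambda.$$

During the time-steps $mT_2+T_1Q+1,\dots,(m+1)T_2$, the encoder sends the output of the $\lambda^{T_2}$-quantizer for $\xi_m$, one bit at a time. The payments are $s_0=0$ and $s_{(m+1)T_2}=\lambda^{T_2+1}\hat\xi_m$.

## 4. Preparations for Analysis

The packets released at time $n$ travel to the addresses

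$$\omega_n(a)=(\varepsilon^{a,1}_{n+1},\dots,\varepsilon^{a,P}_{n+P}).$$

The $\omega_n$ involve disjoint sets of coins, so they are independent and uniform on $\Omega$. Define

$$\Delta_n=S_{\omega_n}U_n-JU_{n+Q},\qquad \nu_n=\sum_{i=n}^{n+Q}\|W_i\|,$$

with the convention that $U_n=0$ and $W_n=0$ for $n<0$.

**Proposition 4.1.** *Under any strategy, and for $n\ge-Q$, the array $x^{a,q}_{n+1+q}$ is within $\nu_n$ in the norm $\|\cdot\|$ of the array that holds $p_a(U_n)$ at the first $q$ signs of $\omega_n(a)$ and is zero elsewhere. Moreover,*

$$\|r_{n+Q+1}-\Delta_n\|\le|\mathcal A|\,\nu_n. \tag{8}$$

*Proof.* A routing step in (5) does not increase $\|\cdot\|$. Hence the error in $x^{a,q}_{n+1+q}$ is at most $\sum_{i=n}^{n+q}\|W_i\|$. For (8), take $q=P$, sum over $a$, and add the disturbance at time $n+Q$. ∎

**Proposition 4.2.** *Suppose the $\theta$-quantizer is applied to a random sequence satisfying*

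$$\|\xi_{t+1}\|\le\theta\|\xi_t-\hat\xi_t\|+Z_t,$$

*where $Z_t\ge0$, $(Z_t)$ has bounded moments, and $\xi_0$ has all moments. Then $(\xi_t)$ and $(\hat\xi_t)$ have bounded moments. No independence is assumed.*

*Proof.* Let $\kappa=144\theta^4$ and $\Phi_t=L_t^2+\kappa\|\xi_t\|^4/L_t^2$. We use $(x+y)^4\le8x^4+8y^4$ and $L_{t+1}\ge1$.

If $\|\xi_t\|\le L_t$, then $\|\xi_t-\hat\xi_t\|\le L_t/N$ and $L_{t+1}\ge L_t/2$. Therefore

$$\Phi_{t+1}\le\frac{L_t^2}4+1+\frac{32\kappa\theta^4}{N^4}L_t^2+8\kappa Z_t^4\le\frac{L_t^2}2+1+8\kappa Z_t^4 .$$

If $\|\xi_t\|>L_t$, then $L_{t+1}^2=\kappa L_t^2/4\le\kappa\|\xi_t\|^4/(4L_t^2)$. Therefore

$$\Phi_{t+1}\le\Big(\frac14+\frac8{36}\Big)\frac{\kappa\|\xi_t\|^4}{L_t^2}+8\kappa Z_t^4 .$$

In both cases $\Phi_{t+1}\le\Phi_t/2+1+8\kappa Z_t^4$. By Minkowski's inequality, $(\Phi_t)$ has bounded moments. Both $\|\xi_t\|^2$ and $\|\hat\xi_t\|^2$ are at most $\Phi_t$. ∎

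## 5. Analysis of the System

The following theorem contains everything we need about $\mathcal S_h$.

**Theorem 5.1.** *The system $\mathcal S_h$ has these properties.*

1. *If $h\in\mathcal G$, a one-bit strategy gives $(X_n)$ bounded moments.*
2. *For every $h$, a $2^{P+1}$-bit strategy gives $(X_n)$ bounded moments.*
3. *Every $R$-bit strategy has $\limsup_n\mathbb E|X_n|^2\ge2^{\operatorname{len}(h)}$. In particular, (2) fails if $h\notin\mathcal G$.*

*Proof of Theorem 1.1.* Zero bits never suffice. Indeed, given the seed, the controls of a zero-bit strategy are constants, and (5) gives $\operatorname{Var}z_{n+1}\ge\lambda^2\operatorname{Var}z_n+1$. By Theorem 5.1, $R^\star(\mathcal S_h)=1$ if $h\in\mathcal G$, and $R<R^\star(\mathcal S_h)<\infty$ otherwise. An algorithm distinguishing these cases would contradict Theorem 2.1. ∎

*Proof of Corollary 1.2.* Suppose a computable upper bound is at most $R$ on all systems with $R^\star=1$. Then its value on $\mathcal S_h$ is at most $R$ exactly when $h\in\mathcal G$, which decides membership.

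If the second statement fails for some $R$, then the list contains a bound exceeding $1$ for $\mathcal S_h$ exactly when $h\notin\mathcal G$. We can then decide membership by running through the list and through the products of generators in parallel. ∎

**Remark 5.2.** Theorem 5.1 shows that Theorem 1.1 is unchanged if (2) is replaced by any moment of order at least $2$. It also shows that, in a fixed dimension, the least value of the limit in (2) attainable with one bit has no computable upper bound on the systems with $R^\star=1$. Such a bound would give a computable bound on $\operatorname{len}(h)$ for $h\in\mathcal G$.

### A. Proof of Theorem 5.1

We reduce the theorem to two lemmas. The first says that the strategies of Section 3 keep the mismatch at the level of the additive noise, however large the packets are.

**Lemma 5.3.** *Under either strategy of Section 3, $\|\Delta_n\|\le2|\mathcal A|\nu_n$ for all $n\ge-Q$.*

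The second lemma is deterministic. It says that a controller with few options cannot dispose of a payment cleanly in fewer than $\operatorname{len}(h)$ rounds.

**Lemma 5.4.** *Let $T$ be an integer with $1\le T\le\operatorname{len}(h)$. Let $u_0$ be a control with payment $s$. For $1\le t\le T$, let $u_t$ be a control that depends on $(\omega_0,\dots,\omega_{t-1})\in\Omega^t$. Suppose that, for every $t<T$ and all fixed $\omega_0,\dots,\omega_{t-1}$, the control $u_{t+1}$ takes at most $2^K$ values as $\omega_t$ varies. Then for some sequence $(\omega_t)$, either*

$$\|S_{\omega_t}u_t-Ju_{t+1}\|\ge\eta\gamma^t|s|\ \text{ for some }t<T,\qquad\text{or}\qquad\max_a\|p_a(u_T)\|\ge\gamma^T|s|.$$

*Proof of Theorem 5.1, parts 1 and 2.* By Lemma 5.3 and (8), $(r_n)$ has bounded moments. So does $\zeta_n:=z_{n+1}-\lambda z_n+s_n$. Over one cycle,

$$\xi_{m+1}=\lambda^{T_2}(\xi_m-\hat\xi_m)+\sum_{i=0}^{T_2-1}\lambda^{T_2-1-i}\zeta_{mT_2+i}.$$

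Proposition 4.2 shows that $(\xi_m)$ and the payments have bounded moments. The same then holds for $(z_n)$ and $(U_n)$, and by Proposition 4.1 for the registers. ∎

*Proof of Theorem 5.1, part 3.* Fix an $R$-bit strategy, and assume that $\bar X:=\limsup\mathbb E|X_n|^2$ is finite. Let $\bar z,\bar r,\bar s$ be the limits superior of $\mathbb E z_n^2$, $\mathbb E|r_n|^2$ and $\mathbb E s_n^2$. The first line of (5) gives

$$\mathbb Es_n^2\le\mathbb E\max_a\|p_a(U_n)\|^2\le\mathbb E|X_{n+1}|^2, \tag{9}$$

so all three limits are finite. The disturbance gives $\bar X\ge\bar r\ge1$, which settles the case $\operatorname{len}(h)=0$. Now fix an integer $T$ with $1\le T\le\operatorname{len}(h)$.

*An upper bound on the payments.* Fix $n$. Condition on the seed, all disturbances, and all coins except those in $\omega_n,\omega_{n+Q},\dots,\omega_{n+(T-1)Q}$.

The coins in $\omega_{n+tQ}$ do not affect any state up to time $n+tQ+1$. Hence $u_t:=U_{n+tQ}$ depends only on the first $t$ of these address maps. Once those are fixed, $u_{t+1}$ is determined by the $P$ symbols $Y_{n+tQ+2},\dots,Y_{n+(t+1)Q}$. It therefore takes at most $2^{RP}=2^K$ values, and Lemma 5.4 applies.

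Each sequence of $t$ address maps has probability $\gamma^{-t}$. So the maximum of a nonnegative function of $t$ address maps is at most $\gamma^t$ times its mean. Squaring the two alternatives in Lemma 5.4, adding them, and removing the conditioning, we get

$$\mathbb Es_n^2\le\eta^{-2}\sum_{t=0}^{T-1}\gamma^{1-t}\,\mathbb E\|\Delta_{n+tQ}\|^2+\gamma^{-T}\,\mathbb E\max_a\|p_a(U_{n+TQ})\|^2. \tag{10}$$

Since $\mathbb E\nu_n^2\le(Q+1)^2d$ and $\bar r\ge1$, inequality (8) gives $\limsup\mathbb E\|\Delta_n\|^2\le C_1\bar r$. Together with (9) and (10), this yields

$$\bar s\le2\gamma\eta^{-2}C_1\,\bar r+\gamma^{-T}\bar X. \tag{11}$$

*A lower bound on the payments.* The variables $\varepsilon_n^0$ and $W_n$ are centered and independent of $(X_n,U_n)$. For large $n$ we therefore have

$$\mathbb Ez_{n+1}^2=\mathbb E(\lambda z_n-s_n)^2+H^2\,\mathbb E|r_n|^2+1. \tag{12}$$

This gives $\bar z\ge H^2\bar r$. By the triangle inequality in $L^2$, it also gives $\lambda\sqrt{\bar z}\le\sqrt{\bar z}+\sqrt{\bar s}$. Hence

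$$\bar s\ge(\lambda-1)^2\bar z\ge\frac{H^2}9\,\bar r\ge(2\gamma\eta^{-2}C_1+1)\,\bar r. \tag{13}$$

Comparing (11) and (13) shows that $1\le\bar r\le\gamma^{-T}\bar X$. Thus $\bar X\ge2^T$ for every integer $T\le\operatorname{len}(h)$. ∎

### B. Proofs of Lemmas

*Proof of Lemma 5.3.* Suppose $U_n$ is the control $u_t$ of a job, with $t<T_1$. By (7), $\Delta_n=S_{\omega_n}U_n-S_{\hat\omega}U_n$.

If $\|p_a(U_n)\|>2\nu_n$, Proposition 4.1 shows that the largest entry of each array $x^{a,q}_{n+1+q}$ is at the true address. Then $\hat\omega(a)=\omega_n(a)$, and packet $a$ contributes nothing to $\Delta_n$. Any other packet contributes at most $2\nu_n$.

At all remaining times, $U_n$ releases nothing and $U_{n+Q}$ is either zero or a pure payment. Then $\Delta_n=0$. ∎

*Proof of Lemma 5.4.* We may assume that $s\ne0$. Put $\tau_t=\gamma^t|s|$, and call a packet of $u_t$ *heavy* if its content has norm at least $\tau_t$. The root packet of $u_0$ is heavy.

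Suppose the conclusion fails. Then, along every sequence $(\omega_t)$, no packet of $u_T$ is heavy and

$$\|S_{\omega_t}u_t-Ju_{t+1}\|<\eta\tau_t\qquad(t<T). \tag{14}$$

**Step 1: no $u_t$ has more than $K$ heavy packets.** Suppose that $K+1$ packets of $u_t$ are heavy. Since $2^P\ge2K+3$, we can reserve two private addresses for each of them and send all other packets to one further address.

This gives $2^{K+1}$ choices of $\omega_t$, and the arrays $S_{\omega_t}u_t$ are at pairwise distance at least $\tau_t$. Two of the choices lead to the same $u_{t+1}$. By (14), their arrays are at distance less than $2\eta\tau_t$, a contradiction.

**Step 2: a tree of heavy packets.** Choose $\omega_0,\omega_1,\dots$ successively so that every heavy packet has an address used by no other packet. Step 1 makes this possible. We keep this sequence for the rest of the proof.

Consider a heavy packet of $u_t$ with content $x$ and stage at most $K$, delivered to the cell $c$. Its *children* are the heavy packets that $u_{t+1}$ releases from $c$. Distinct heavy packets have disjoint sets of children. So the root packet of $u_0$ and its descendants form a finite tree, with at most $K$ vertices in each round $t$.

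By (14), $x$ is within $\eta\tau_t$ of the sum of the $k+2$ terms in (4). A term whose packets are not heavy has norm less than $\Gamma\tau_{t+1}/\rho=\eta\tau_t/(k+2)$. Hence

$$\big\|x-(\text{sum of the terms in (4) whose packets are heavy})\big\|<2\eta\tau_t. \tag{15}$$

Since $\|x\|\ge\tau_t$, every vertex of stage $j\le K$ has a child. As the tree is finite, it also has a descendant that is an entering packet of stage $j+1$.

**Step 3: the tree branches in every stage.** We claim that each entering vertex of stage $j\le K$ has a descendant of stage $j$, possibly itself, with at least two children.

Suppose not, and let the vertex lie in round $t$ with content $x_0=\sigma b$. Split packets are heavy in pairs. So the vertex is followed by a chain of $q<T$ move packets, with contents $x_1,\dots,x_q$, and then by an exit packet, each being an only child. By (15), for suitable indices $i_0,\dots,i_{q-1}$ and a scalar $\alpha$,

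$$\|x_v-\rho^{-1}M_{i_v}^{-1}x_{v+1}\|<2\eta\tau_{t+v}\quad(0\le v<q),\qquad\|x_q-\alpha e\|<2\eta\tau_{t+q}.$$

Substitute these relations into one another, starting from the end of the chain. With $g=g_{i_0}^{-1}\cdots g_{i_{q-1}}^{-1}$, we obtain

$$\|\sigma b-\alpha\rho^{-q}(1,g)\|\le2\eta\tau_t\sum_{v\ge0}(\Gamma\gamma/\rho)^v\le4\eta\tau_t .$$

The first vertex is heavy, so $|\sigma|\ge\tau_t/\|h\|$. Dividing by $\sigma$, we find a real number $\mu$ with

$$\delta:=\|(1,h)-\mu(1,g)\|\le4\eta\|h\|=\frac1{4\|h\|}.$$

On the other hand, $q<\operatorname{len}(h)$ implies $g\ne h$. Both matrices are integral, so $\|h-g\|\ge1$. Therefore

$$1-\delta\le|\mu|\le\|\mu h-\mu g\|\le|\mu-1|\,\|h\|+\|h-\mu g\|\le\delta(\|h\|+1).$$

This gives $\delta\ge1/(\|h\|+2)\ge1/(3\|h\|)$, a contradiction.

**Step 4: the tree is too wide.** Define the *width* of a vertex as the largest number of vertices of its subtree that lie in a single round.

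If a vertex has two children of width at least $f$, then its own width is at least $f+1$. To see this, note that the two subtrees occupy intervals of rounds with the same starting point. When the first of them attains its width, the other is still present.

We now show by downward induction on $j$ that an entering vertex of stage $j$ has width at least $K+2-j$. This is trivial for $j=K+1$. For $j\le K$, take the branching descendant given by Step 3. By Step 2, the subtree of each of its children contains an entering vertex of stage $j+1$. Each child therefore has width at least $K+1-j$, and the claim follows.

The root thus has width at least $K+1$, which contradicts Step 1. ∎

**Remark 5.5.** The sequence chosen in Step 2 may be very unlikely. It still affects the second moment, because the thresholds $\tau_t^2$ grow like $\gamma^{2t}$ while the probability of a sequence decays only like $\gamma^{-t}$. The amplification $\rho$ does not hurt the one-bit strategy, because its mismatch does not scale with the packets.

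## 6. Fully Actuated Systems

When $B=I$, the controller can cancel any part of the state that it knows, so a different construction is needed. We let the gain hide two copies of a matrix at independent random addresses. A controller that can locate only one copy gets to choose which copy survives. Notation in this section is independent of Sections 3–5, apart from the $\theta$-quantizer.

Let $M_1,M_2$ be $D\times D$ integer matrices with $D=48$. Put $m=24D^2$, and fix an integer $j\ge1$. The state consists of $D\times m$ matrices $v(i,\ell)$ and $x(i,\ell)$, for $i\in\{1,2\}$ and $1\le\ell\le2^j$.

At each time we draw, independently, two uniform addresses $\omega_n(1),\omega_n(2)\in\{1,\dots,2^j\}$ and uniform sign matrices $G_n(i,\ell)\in\{\pm1\}^{m\times m}$. With $U_n=(U^v_n,U^x_n)$, the dynamics are

$$
\begin{aligned}
C_n&=\sum_{i,\ell}M_i\,x_n(i,\ell)\,G_n(i,\ell),\\
v_{n+1}(i,\ell)&=\mathbf 1\{\ell=\omega_n(i)\}\,C_n-U^v_n(i,\ell)+w,\\
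x_{n+1}(i,\ell)&=v_n(i,\ell)-U^x_n(i,\ell)+w .
\end{aligned}\tag{16}
$$

This is a system of the form (1) with $B=I$.

**Theorem 6.1.** *There is an integer $c$, computable from $M_1,M_2$ and independent of $j$, such that the system (16) satisfies*

$$R^\star\le j+c\ \text{ if the pair is mortal},\qquad 2j-c\le R^\star\le2j+c\ \text{ otherwise}.$$

*Proof of Theorem 1.3.* Given $M_1,M_2$, compute $c$. Choose $j$ with $(2-\delta)(j+c)<2j-c$ and $j>2c+2C$. An approximation to $R^\star$ of either kind then decides mortality, contrary to Theorem 2.2. ∎

*Proof of the upper bounds in Theorem 6.1.* Take $U_0=0$, and $U^v_n=0$ for all $n$. Let $O(\nu)$ denote a term whose norm is at most a constant times $\|W_{n-1}\|+\|W_n\|+\|W_{n+1}\|$. The constant may depend on $j$, but not on $n$.

At time $n\ge1$, the encoder finds for each $i$ the address $\hat\omega_n(i)$ that maximizes $\|v_n(i,\ell)\|$. It sets $\tilde C_n=v_n(1,\hat\omega_n(1))$. Either $\|C_{n-1}\|>2\|W_{n-1}\|$ and both addresses equal those in $\omega_{n-1}$, or all of $v_n$ is of the order of $\|W_{n-1}\|$. In both cases, up to errors of that order,

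$$\tilde C_n=C_{n-1},\qquad v_n(i,\ell)=\mathbf 1\{\ell=\hat\omega_n(i)\}\,\tilde C_n. \tag{17}$$

Suppose the pair is mortal. Along the even times, and separately along the odd times, let $i_n$ run periodically through the indices of a zero product, from its rightmost factor to its leftmost. Let $i_n'$ be the other index.

The encoder sends $\hat\omega_n(i_n')$, which costs $j$ bits. The controller forms an estimate $\hat C_n$, defined below. It sets $U^x_n(i_n',\hat\omega_n(i_n'))=\hat C_n$, and sets the other entries to zero. By (16) and (17), there are sign matrices $G,G'$ such that

$$\tilde C_{n+2}=M_{i_n}\tilde C_nG+M_{i_n'}(\tilde C_n-\hat C_n)G'+O(\nu). \tag{18}$$

At time $n+2$, the encoder chooses the pair $G,G'$ that minimizes the last term in (18), and sends $G$ using $m^2$ bits. Both sides compute the prediction $\bar C_{n+2}=M_{i_n}\hat C_nG$, starting from $\bar C_1=\bar C_2=0$.

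Put $\xi_n=\tilde C_n-\bar C_n$ and $\theta=2Dm\max(1,\|M_1\|,\|M_2\|)$. The encoder applies the $\theta$-quantizer to $(\xi_n)$, separately for each parity of $n$, and the controller sets $\hat C_n=\bar C_n+\hat\xi_n$. Then $\tilde C_n-\hat C_n=\xi_n-\hat\xi_n$, and (18) gives

$$\|\xi_{n+2}\|\le\theta\|\xi_n-\hat\xi_n\|+O(\nu).$$

By Proposition 4.2, $(\tilde C_n-\hat C_n)$ has bounded moments. So (18) reads $\tilde C_{n+2}=M_{i_n}\tilde C_nG+Z_n$, where $(Z_n)$ has bounded moments. Any two full periods of the factors $M_{i_n}$ multiply to zero. Unrolling the recursion therefore writes $\tilde C_n$ as a sum of boundedly many terms with bounded moments. By (16) and (17), $(X_n)$ has bounded moments.

The rate is at most $j+c$, provided that

$$c\ge m^2+\big\lceil\log_2(\lceil12\theta^2\rceil^{Dm}+1)\big\rceil.$$

For an arbitrary pair, the encoder sends both addresses and the controller subtracts $\hat C_n$ at both. Taking $\bar C_n=0$, we get the same inequality for $\xi_n=\tilde C_n$. This stabilizes the system at rate $2j+c$. ∎

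*Proof of the lower bound in Theorem 6.1.* Suppose the pair is not mortal, and fix an $R$-bit strategy with $2^R\le4^j/(8D^2)$. We show that (2) fails. Since $8D^2<2^{15}\le 2^c$, this proves the bound.

Let $\mathcal F_n$ be generated by the seed, all randomness before time $n$, and the sign matrices $G_n$. Write $\succeq$ for the positive semidefinite order, and put

$$\Xi_n=\sum_{i,\ell}M_i\,x_n(i,\ell)x_n(i,\ell)^\top M_i^\top .$$

**Step 1: one copy usually survives.** By (16),

$$x_{n+2}(i,\ell)=\mathbf 1\{\ell=\omega_n(i)\}\,C_n+F(i,\ell),$$

where $F$ collects $-U^v_n$, $-U^x_{n+1}$ and the disturbances. Given $\mathcal F_n$, $W_n$ and $W_{n+1}$, the array $F$ is determined by $Y_{n+1}$. It thus takes at most $2^R$ values as $\omega_n$ varies.

For each such value, put $\Sigma_i=\sum_\ell F(i,\ell)F(i,\ell)^\top$. Call $(i,\ell)$ *targeted* if $\Sigma_i/2\succeq F(i,\ell)F(i,\ell)^\top$ fails. For a targeted pair,

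$$\operatorname{tr}\big(\Sigma_i^+F(i,\ell)F(i,\ell)^\top\big)>\tfrac12,$$

where $\Sigma_i^+$ is the pseudoinverse. These traces sum over $\ell$ to $\operatorname{rank}\Sigma_i\le D$. So at most $2D$ addresses are targeted for each $i$. By a union bound over the values of $F$, both true addresses are targeted with conditional probability at most $2^R(2D)^2/4^j\le1/2$.

If $(i,\omega_n(i))$ is not targeted, write $F_0=F(i,\omega_n(i))$. Then

$$
\begin{aligned}
\sum_\ell x_{n+2}(i,\ell)x_{n+2}(i,\ell)^\top&=(C_n+F_0)(C_n+F_0)^\top+\Sigma_i-F_0F_0^\top\\
&\succeq(C_n+F_0)(C_n+F_0)^\top+F_0F_0^\top\ \succeq\ \tfrac12C_nC_n^\top .
\end{aligned}
$$

Hence, with probability at least $1/2$ given $\mathcal F_n$, we have $\Xi_{n+2}\succeq\frac12M_iC_nC_n^\top M_i^\top$ for some $i$.

**Step 2: the random signs preserve it.** Given everything before $G_n$, the $m$ columns of $C_n$ are i.i.d. sums of fixed vectors with independent signs, and their covariance is $\Xi_n$. Normalize them on the range of $\Xi_n$ to obtain vectors $\phi_1,\dots,\phi_m$ with identity covariance, in dimension at most $D$.

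Each coordinate of $\phi_1$ has fourth moment at most $3$, so $\mathbb E|\phi_1|^4\le3D^2$. The squared Frobenius norm of $m^{-1}\sum_t\phi_t\phi_t^\top-I$ therefore has mean at most $3D^2/m=1/8$. By Markov's inequality, $C_nC_n^\top\succeq\frac m2\Xi_n$ with conditional probability at least $1/2$.

**Step 3: iteration.** Steps 1 and 2 give

$$\mathbb P\Big[\,C_{n+2}C_{n+2}^\top\succeq\tfrac m4M_iC_nC_n^\top M_i^\top\text{ for some }i\ \Big|\ \mathcal F_n\Big]\ge\tfrac14. \tag{19}$$

The Gaussian disturbance makes $x_1(1,1)$ have full row rank almost surely. By Step 2, there are constants $\kappa_0,p_0>0$ such that $C_1C_1^\top\succeq\kappa_0M_1M_1^\top$ with probability at least $p_0$.

Apply (19) $t$ times. With probability at least $p_04^{-t}$,

$$C_{2t+1}C_{2t+1}^\top\succeq\kappa_0(m/4)^t\,\Pi\Pi^\top$$

for some product $\Pi$ of $M_1$ and $M_2$. This product is a nonzero integer matrix, so $\operatorname{tr}\Pi\Pi^\top\ge1$. Consequently,

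$$\mathbb E|C_{2t+1}|^2\ge p_0\kappa_0(m/16)^t\longrightarrow\infty .$$

Since $|C_n|$ is at most a constant times $|X_n|$, condition (2) fails. ∎

## 7. Conclusion and Future work

For vector linear systems with i.i.d. gains, the minimum fixed rate for second-moment stability has no computable formula and no computable constant-factor approximation. A data-rate theorem for random gains must therefore restrict the class of systems or change the measure of rate.

Our constructions indicate which restrictions might help. They use high dimension, and they use discrete gains whose effect can be cancelled exactly. We do not know whether $R^\star$ is computable for scalar systems, or when the multiplicative noise is Gaussian. We also do not know whether the gap can be made arbitrarily large in one fixed dimension, or whether the factor $2$ in Theorem 1.3 can be increased. Finally, our converses use the constraint of $R$ bits at every time-step, and they do not apply to variable-rate codes.
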